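# The Boundary Condition of the Metropolis Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Metropolis algorithm for the uniform distribution on a smooth bounded domain of $\mathbb R^d$, $d\ge2$, with radial proposals of small size $h$. All its eigenvalues $\lambda$ in a fixed neighbourhood of $1$, and their eigenvectors, are given up to $O(h^\infty)$ by a Helmholtz problem with a pseudodifferential boundary condition. The Neumann spectrum approximates them as long as $1-\lambda\le h^{4/5+\delta}$, $\delta>0$. For the eigenvectors of a ball, the exponent $4/5$ is optimal. At a fixed small distance from $1$, and for all $h$ outside a very thin set, order $h^{1-d}$ eigenvectors are surface waves confined to a layer of width $O(h)$. The spectral gap has a strictly negative term of order $h^3$, which we compute.

## Contents

1. Introduction
2. The Metropolis operator, the results, and an overview
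3. The convolution on $\mathbb R^d$ and the kernel on the half line
4. The kernel near the boundary
5. The Metropolis kernel on the domain $\Omega$
6. The comparison with the Neumann spectrum
7. The surface waves

## 1 Introduction

The algorithm of Metropolis, Rosenbluth, Rosenbluth, Teller and Teller ([MRR+53]) handles a hard constraint by rejection. To sample a domain $\Omega$, one proposes a random move of size at most $h$, and stays put if the move leaves $\Omega$. The walk therefore feels the boundary through a layer of thickness $h$. This paper determines the boundary condition that the layer imposes.

Diaconis and Lebeau ([DL09]) solved this problem on an interval. They found every eigenvalue in a window $[1-\delta,1]$ independent of $h$, with exponentially small error, and showed that the eigenvectors are close to Neumann eigenfunctions. They proposed that the Neumann spectrum should describe eigenvalues and eigenvectors near $1$ on general domains, and that micro-local analysis should reach such problems. In dimension $d\ge2$, the comparisons with the Neumann spectrum that we know for domains with boundary concern a fixed number of eigenvalues, that is, a window of length $O(h^2)$.

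We treat a window of fixed length, containing order $h^{-d}$ eigenvalues, on every smooth bounded domain and for radial proposals. To a first approximation the boundary condition is

$$\partial_nu=-\beta h\,\Delta_{\partial\Omega}u,\qquad \beta>0. \tag{1.1}$$

Rejection slows down the motion along the wall, so the wall attracts functions that oscillate along it. This effect does not exist on an interval. It has three consequences.

* The Neumann description holds for the first $h^{-3d/5+\delta}$ eigenvalues and eigenvectors, in the sense of theorem 2.2. For the eigenvectors of a ball, this exponent cannot be improved.
* The spectral gap is smaller than its Neumann approximation by a term of exact order $h^3$.
* In the fixed window, the Neumann description of the eigenvectors is false on every smooth domain of dimension $d\ge2$. For all $h$ outside a very thin set, the operator has a second family of eigenvectors, which live on the boundary like the Rayleigh waves of elasticity.

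Section 2 states the theorems and reviews earlier work. Section 3 solves the model problem on the half line. Section 4 constructs the boundary operator, and section 5 shows that it accounts for the whole spectrum near $1$. Sections 6 and 7 derive the consequences. Smoothness of the boundary is used throughout, so domains with corners, such as configuration spaces of several hard discs, are not covered.

## 2 The Metropolis operator, the results, and an overview

### A. The Metropolis operator

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected open set with $C^\infty$ boundary $Y$. We write $n$ for the outer normal, $\gamma$ for restriction to $Y$, and $\Delta_Y$ for the Laplacian of $Y$. The proposal $\varphi$ is a bounded radial probability density, supported in the unit ball and bounded below by a positive constant near $0$. The uniform density on the ball is the main example.

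Set $\varphi_h(x)=h^{-d}\varphi(x/h)$. The Metropolis operator on $L^2(\Omega)$ is $K_h=1-P$, where

$$Pu(x)=\int_\Omega\varphi_h(x-x')\big(u(x)-u(x')\big)\,dx'. \tag{2.1}$$

It is self-adjoint. Its spectrum near $1$ consists of eigenvalues $1=\lambda_0\ge\lambda_1\ge\dots$. Define an entire function $p$ and two positive constants by

$$\hat\varphi(\xi)=1-p(|\xi|^2),\qquad \alpha=\int x_1^2\varphi\,dx,\qquad \beta=\frac1\alpha\int x_1^2\max(x_d,0)\,\varphi\,dx. \tag{2.2}$$

Thus $p(s)=\alpha s/2+O(s^2)$. For the uniform density on the disc, $\alpha=1/4$ and $\beta=8/(15\pi)$. Let $0=k_0<k_1\le\dots$ be the Neumann frequencies of $\Omega$, with real orthonormal eigenfunctions $v_j$, so that $-\Delta v_j=k_j^2v_j$.

### B. Earlier work and the results

For the uniform proposal on a Lipschitz domain, Diaconis, Lebeau and Michel ([DLM11]) prove that $(1-\lambda_j)/h^2\to\alpha k_j^2/2$ for each fixed $j$. They also show that the gap $1-\lambda_1$ governs convergence in total variation. Polytopes are treated in ([DLM12]), cusps in ([Mic21]), and manifolds without boundary in ([LM10]). For large steps on an interval, see ([CMST23]).

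The first theorem is the analogue in dimension $d\ge2$ of theorem 5.1 of ([DL09]), with errors $O(h^\infty)$ in place of exponential ones.

**Theorem 2.1** *There are $s_*>0$ and operators $B(s)$, $T(s)$, depending on $|s|\le s_*$ and on $h$, with the following properties. The operator $B(s)$ is a self-adjoint $h$-pseudodifferential operator on $Y$. Near the zero section its principal symbol is $b(|\eta|^2,s)$, where $b$ is analytic, depends only on $\varphi$, and satisfies*

$$b(\rho,s)=\beta\rho+O(\rho^2+s^2). \tag{2.3}$$

*The operator $T(s)$ maps $L^2(Y)$ to $L^2(\Omega)$, and $\|e^{c\operatorname{dist}(\cdot,Y)/h}T(s)g\|\le C\sqrt h\|g\|$. Let $s_0\le s_1\le\dots$ be the values of $s$, counted with multiplicity, for which*

$$-h^2\Delta u=su\ \text{ in }\Omega,\qquad h\partial_nu=B(s)\gamma u\ \text{ on }Y \tag{2.4}$$

*has a nonzero solution. Then the following statements hold uniformly as $h\to0$.*

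*(i) For every $j$ with $\lambda_j\ge1-p(s_*/2)$, one has $\lambda_j=1-p(s_j)+O(h^\infty)$.*

*(ii) Every normalized eigenvector of $K_h$ with eigenvalue $1-p(s)$, $0\le s\le s_*$, equals $u+T(s)\gamma u+O(h^\infty)$ in $L^2$, where $u$ solves (2.4) up to $O(h^\infty)$.*

When $d\ge2$ the frequencies $k_j$ crowd together, so an eigenvector must be compared with the Neumann eigenfunctions of nearby frequency. The next theorem says how far this comparison goes. The frequency $h^{-3/5}$ corresponds to $1-\lambda\asymp h^{4/5}$.

**Theorem 2.2** *(i) Let $0<\delta<3/5$. Uniformly for $k_j\le h^{-3/5+\delta}$,*

$$\lambda_j=1-p\big(h^2(k_j+O(h^\delta))^2\big),$$

*and every normalized eigenvector for $\lambda_j$ is at distance $O(h^{\delta/4})$ from the span of the $v_i$ with $|k_i-k_j|\le h^{\delta/2}$.*

*(ii) Let $\Omega$ be the unit ball and $0<\delta<2/5$. For small $h$ there is an eigenvector with eigenvalue $1-p(h^2k^2)$, $k\sim h^{-3/5-\delta}$, that is orthogonal to every $v_i$ with $k_i\le k+ch^{-5\delta/3}$.*

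**Theorem 2.3** *If $k_j^2$ is a simple Neumann eigenvalue, then $\lambda_j$ has a complete asymptotic expansion in powers of $h$. Whatever the multiplicity of $k_1^2$,*

$$1-\lambda_1=\frac\alpha2\Big(k_1^2h^2-\beta h^3\max_v\int_Y|\nabla v|^2\Big)+O(h^4), \tag{2.5}$$

*where $v$ runs over the normalized eigenfunctions for $k_1^2$. The maximum is strictly positive.*

For small $s>0$, let $\rho(s)=s+\beta^2s^2+O(s^3)$ be the small solution of $\rho-s=b(\rho,s)^2$. Put $z=\operatorname{dist}(x,Y)/h$, and let $y$ be the point of $Y$ nearest to $x$.

**Theorem 2.4** *Fix $0<s'<s''\le s_*/2$ and $m>1$. There is a set $\mathcal E$ with $|\mathcal E\cap(0,h)|=O(h^m)$ such that the following holds, uniformly, as $h\to0$ outside $\mathcal E$. Every normalized eigenvector $e$ of $K_h$ with eigenvalue $1-p(s)$, $s\in[s',s'']$, is of one of two kinds.*

*(a) An interior wave: $\int_{z<M}|e|^2\to0$ for every fixed $M$.*

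*(b) A surface wave: $\int_{z>M}|e|^2\le Ce^{-cM}+O(h^\infty)$ for all $M$. In this case $e=h^{-1/2}F_s(z)g(y)+o(1)$ in $L^2$, where $F_s$ depends only on $\varphi$ and $s$, and $(-h^2\Delta_Y-\rho(s))g=o(1)$.*

*In any orthonormal eigenbasis of this window, the number of surface waves is asymptotic to*

$$\frac{\operatorname{vol}(Y)\operatorname{vol}(\mathbb B^{d-1})}{(2\pi h)^{d-1}}\Big(\rho(s'')^{\frac{d-1}2}-\rho(s')^{\frac{d-1}2}\Big). \tag{2.6}$$

*The projection of a surface wave on the $v_i$ with $k_i$ in any interval of length $o(1/h)$ tends to $0$.*

### C. An overview of the proof

Since $\varphi$ is radial, a solution of $-h^2\Delta u=su$ satisfies $Pu=p(s)u$ outside the boundary layer. The error in the layer can be cancelled by an exponentially decaying correction, provided that the Cauchy data of $u$ satisfy one relation. On the half line this is the mechanism of theorem 4.3 of ([DL09]). The Milne problem plays a similar role in transport theory ([BSS84]).

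The density $\varphi$ may be discontinuous, so it cannot be differentiated when the boundary is flattened. We use the Morse lemma to put all the curvature into a smooth change of the tangential variable. The relation between the Cauchy data can then be computed to all orders, and this defines $B(s)$. For the converse we extract a Helmholtz solution from an arbitrary eigenvector.

Theorem 2.2 combines theorem 2.1 with Tataru's bound on boundary traces. Such bounds are used for Robin eigenvalues in ([RWY21]). Condition (1.1) is a Ventcel condition of the non-coercive sign ([BDHV10]).

Approximate surface waves are constructed as in elasticity ([Tay79], [SV97]). To show that true eigenvectors do not mix the two kinds, we vary a parameter, following an idea of Hassell ([Has10]). Here the parameter is $h$ itself: the two kinds of eigenvalue move at different speeds, so they rarely meet.

**Conventions.** We put $E=p(s)$ and $D=-h^2\Delta-s$. We first fix a small $\varepsilon>0$, then $s_*\ll\varepsilon^2$, and then let $h\to0$. A constant $C$ multiplying a power of $\varepsilon$ is independent of $\varepsilon$. We argue along arbitrary sequences $h\to0$, with $s$ and all functions allowed to depend on $h$. This gives the uniformity in the theorems.

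## 3 The convolution on $\mathbb R^d$ and the kernel on the half line

Let $P_0=1-\varphi_h*{}=p(-h^2\Delta)$ on $L^2(\mathbb R^d)$. We write $H^2_h$ for the Sobolev space with derivatives $h\partial$.

**Lemma 3.1** *There is $\kappa_0>0$ such that the following holds for small $|s|$.*

*(i) There are radial integrable functions $\psi,\tilde\psi$, supported in the unit ball, with*

$$(P_0-E)u=\psi_h*Du,\qquad \psi_h*u=p'(s)u+\tilde\psi_h*Du. \tag{3.1}$$

*(ii) For $e\in L^2(\mathbb R^d)$, put $g=(P_0-E)e$ and $v=\psi_h*e/p'(s)$. Then $\|v\|_{H^2_h}\le C\|e\|$, $Dv=g/p'(s)$, and*

$$\|e^{\kappa_0\operatorname{dist}(\cdot,Y)/h}(e-v)\|\le C\|e^{\kappa_0\operatorname{dist}(\cdot,Y)/h}g\|.$$

*Proof.* Write $\sigma=\xi\cdot\xi$. Let the Fourier transforms of $\psi$ and $\tilde\psi$ be $a(\sigma)=(p(\sigma)-E)/(\sigma-s)$ and $(a(\sigma)-p'(s))/(\sigma-s)$. The Paley–Wiener theorem gives the supports. Applying $-\Delta-s$ to either distribution gives a finite measure, so both are integrable. This proves (i) and the first two claims of (ii).

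Next, $e-v=r(-h^2\Delta)g$, where

$$r(\sigma)=\frac1{p(\sigma)-E}-\frac1{p'(s)(\sigma-s)}.$$

Near $\sigma=0$, the only zero of $p-E$ is the simple zero $s$. For real $\xi$ away from $0$, $p(|\xi|^2)$ is bounded below. So for small $\kappa_0$ and $s$, the function $p(\xi\cdot\xi)-E$ vanishes in the tube $|\operatorname{Im}\xi|\le2\kappa_0$ only where $\xi\cdot\xi=s$, and $r(\xi\cdot\xi)$ is bounded and holomorphic there.

Conjugation by linear exponential weights now shows that $r(-h^2\Delta)$ has norm at most $Ce^{-2\kappa_0R}$ between cubes of side $h$ at distance $Rh$. Schur's test gives the weighted bound. □

On a half space, at a tangential frequency $\eta$ with $|\eta|^2=\rho$, the operator $P$ becomes

$$P(\rho)f(z)=\int_{z'>0}\int_{\mathbb R^{d-1}}\varphi(v,z-z')\big(f(z)-\cos(\sqrt\rho\,v_1)f(z')\big)\,dv\,dz',\qquad z>0.$$

It is entire in $\rho$. Put $\zeta^2=s-\rho$ and $L^2_\kappa=e^{-\kappa z}L^2(0,\infty)$. Since $p(\rho+\zeta^2)=E$, the functions

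$$r_0=(P(\rho)-E)\cos\zeta z,\qquad r_1=(P(\rho)-E)\frac{\sin\zeta z}\zeta$$

are supported in $[0,1]$.

**Lemma 3.2** *For small $(\rho,s)$ and all $\kappa\in[\kappa_0/2,\kappa_0]$, the map*

$$(w,c)\mapsto(P(\rho)-E)w+c\,r_1 \tag{3.2}$$

*is an isomorphism from $L^2_\kappa\oplus\mathbb C$ onto $L^2_\kappa$. The solution $(w,b)$ of*

$$(P(\rho)-E)w+r_0-b\,r_1=0 \tag{3.3}$$

*is analytic in $(\rho,s)$, vanishes at $(0,0)$, and satisfies (2.3).*

*Proof.* By perturbation it suffices to prove the first claim at $(0,0)$. Let $\varphi_1$ be the one-dimensional marginal of $\varphi$. At this point,

$$\int_0^\infty P(0)w\,dz=0,\qquad \int_0^\infty r_1\,dz=-\iint_{z,t>0}(z+t)\varphi_1(z+t)\,dz\,dt=-\frac\alpha2. \tag{3.4}$$

So an element of the kernel has $c=0$. Then $\langle P(0)w,w\rangle=0$, which makes $w$ constant, hence zero.

Let $m(z)=\int_z^\infty\varphi_1\le1/2$. The operator $P(0)$ differs by a compact operator from $(1-m)(1-\varphi_1*)$. On $L^2_{\pm\kappa}$ the second factor is a Wiener–Hopf operator with symbol $p((\xi\pm i\kappa)^2)$. This symbol does not vanish and tends to $1$ at infinity.

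The two lines $\xi\pm i\kappa$ enclose exactly one double zero, and are exchanged by a change of sign. The winding numbers are therefore $1$ and $-1$ in some order. By Krein's index theorem ([Kre62]), $P(0)$ is Fredholm on $L^2_\kappa$ with index $\pm1$. It is injective, so the index is $-1$. Hence (3.2) is injective with index $0$.

To find the linear part of $b$, write

$$r_0(z)=-\int_{t>0}\int\varphi(v,z+t)\big(\cos\zeta z-\cos(\sqrt\rho\,v_1)\cos\zeta t\big)\,dv\,dt.$$

To first order the bracket is $\rho v_1^2/2-\zeta^2(z^2-t^2)/2$. The second term is antisymmetric in $(z,t)$, so $\int r_0=-\alpha\beta\rho/2+O(\rho^2+s^2)$. Integrating (3.3) and using (3.4) gives (2.3). □

For small $s>0$, the function $\cos\zeta z-b\,\zeta^{-1}\sin\zeta z$ is square integrable exactly when $\zeta^2=-b^2$ and $b>0$. This happens exactly at $\rho=\rho(s)$, and the function is then $e^{-bz}$. Let $F_s$ be $e^{-bz}+w$ at $(\rho(s),s)$, normalized in $L^2$. Then

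$$P(\rho(s))F_s=p(s)F_s. \tag{3.5}$$

## 4 The kernel near the boundary

Near $Y$ we use the coordinates $X(y,t)=y-t\,n(y)$, and we put $z=t/h$. The letter $\theta$ denotes smooth cutoffs in $t$, equal to $1$ near $0$.

Let $\Psi$ be the class of classical $h$-pseudodifferential operators on $Y$ with compact microsupport. We use the standard calculus ([Zwo12]), also for vector-valued symbols. Set $A_\chi=\chi(-h^2\Delta_Y)$, acting in $y$ at fixed $t$. For $\chi\in C_c^\infty$, it belongs to $\Psi$ and has principal symbol $\chi(\rho)$, where $\rho=|\eta|^2$.

A *layer operator* is $\theta(t)$ times an element of $\Psi$ whose symbol takes values in $\bigcap_{\kappa'<\kappa}L^2_{\kappa'}$ for some $\kappa>0$. We take $\kappa=\kappa_0$ until section 7. A layer operator maps $L^2(Y)$ to $L^2(\Omega)$ with norm $O(\sqrt h)$.

A family $w$ of functions on $Y$, or on a fixed collar, is *slow* if its $L^2$ norm is polynomially bounded in $1/h$, and $(1-A_\chi)w=O(h^\infty)$ for every $\chi\in C_c^\infty$ equal to $1$ near $[0,\varepsilon^2]$.

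**Lemma 4.1** *(i) Let $L$ be $P$, or convolution with $\psi_h$ for a radial integrable $\psi$ supported in the unit ball. If $\chi,\chi'\in C^\infty_c$ and $\chi=1$ near $\operatorname{supp}\chi'$, then*

$$\|[L,\theta A_\chi]\|=O(h),\qquad \|\theta(1-A_\chi)L\theta'A_{\chi'}\|=O(h^\infty).$$

*In particular $L$ preserves slow families.*

*(ii) If $T$ is a layer operator with principal symbol $a$, then $PT$ is, up to $O(h^\infty)$, a layer operator with principal symbol $P(\rho)a$ and no larger microsupport.*

*Proof.* For small $t,t'$, the function $y'\mapsto|X(y,t)-X(y',t')|^2-(t-t')^2$ has a nondegenerate minimum, equal to $0$, at $y'=y$. The Morse lemma with parameters gives a smooth map $y'=\Phi(y,v,t,t')$, $v\in T_yY$, such that

$$|X(y,t)-X(y',t')|^2=|v|^2+(t-t')^2,\qquad\Phi(y,0,t,t')=y,\qquad\partial_v\Phi(y,0,0,0)=\mathrm{Id}.$$

For radial $\psi$ we get the exact formula

$$\psi_h*u\,(y,z)=\int\psi(v,z-z')\,u\big(\Phi(y,hv,hz,hz'),z'\big)\,J(y,hv,hz,hz')\,dv\,dz', \tag{4.1}$$

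with $J$ smooth and $J(y,0,0,0)=1$. The operator $P$ is given by the same integral with $\psi=\varphi$, restricted to $z'>0$, and with $u(\Phi,z')$ replaced by $u(y,z)-u(\Phi,z')$.

Use a partition of unity and local orthonormal frames on $Y$. For fixed $(v,t,t')$, the integrand is a weighted pull-back $G$ by a diffeomorphism $y\mapsto y+hf(y)$, where $f$ is smooth in all variables, including $h$. Composing this pull-back with an operator of symbol $a(y,\eta)$ gives the symbol

$$e^{i\eta\cdot f(y)}a(y+hf(y),\eta).$$

So $G\Psi\subset\Psi$, uniformly in the parameters, and microsupports do not grow. The adjoint of $G$ has the same form, so $\Psi G\subset\Psi$. Moreover $GA_\chi$ and $A_\chi G$ have the same principal symbol. Integration against $|\psi|$, together with $[L,\theta]=O(h)$, proves (i).

For (ii), expand the symbol by Taylor's formula in $(h,hz,hz')$. The coefficient of $h^k$, and the remainder of that order, grow at most like $(1+z)^k$. The exponential weights absorb this growth. The leading factor is $e^{i\eta\cdot v}$, which gives $P(\rho)a$. □

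In the collar,

$$D=-\partial_z^2+hH(y,hz)\partial_z-h^2\Delta_{hz}-s,$$

where $H$ is smooth and $\Delta_t$ is the Laplacian of the parallel surface. The *truncated equation* is obtained from $Du=0$ by replacing $\Delta_{hz}$ with $\Delta_{hz}A_{\chi_1}$, where $\chi_1\in C_c^\infty$ equals $1$ near $[0,1]$. It is an ordinary differential equation in $z$ with bounded operator coefficients.

Let $U_0(z)u_0+U_1(z)u_1$ be its solution with Cauchy data $(u,\partial_zu)=(u_0,u_1)$ at $z=0$. Let $A\in\Psi$ have microsupport in $\rho<1$. Solving for the symbol order by order, and using Gronwall's lemma for the remainder, shows that $U_i(z)A\in\Psi$ for bounded $z$, with no larger microsupport. The principal symbols are that of $A$ multiplied by $\cos\zeta z$ and $\zeta^{-1}\sin\zeta z$, and $DU_iA=O(h^\infty)$. The same holds from any initial value of $z$. Put

$$R_i=1_{z<1}(P-E)U_i .$$

This only uses $U_i$ on $z\le2$. By lemma 4.1, $R_iA$ is a layer operator whose principal symbol is $r_i$ times that of $A$.

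**Lemma 4.2** *Suppose that $u\in H^2(\Omega)$ satisfies $Du=O(h^\infty)$ in $L^2$, and that $u$, $\partial_zu$ and the Cauchy data $u_0,u_1$ are slow. Then $u=U_0u_0+U_1u_1+O(h^\infty)$ on every fixed range $z\le Z$, and*

$$(P-E)u=R_0u_0+R_1u_1+O(h^\infty)\quad\text{in }L^2(\Omega).$$

*Proof.* Take $\chi=1$ near $[0,\varepsilon^2]$, with compact support in $\rho<1$. Then $[D,A_\chi]u=O(h^\infty)$, so $A_\chi u$ solves the truncated equation up to $O(h^\infty)$. Gronwall's lemma gives the first claim, and hence the second on $z<1$. On $z>1$, (3.1) gives $(P-E)u=\psi_h*Du=O(h^\infty)$. □

Fix $\chi_2\in C_c^\infty$ with $0\le\chi_2\le1$, equal to $1$ on $[0,4\varepsilon^2]$ and supported in $\rho<9\varepsilon^2$.

**Proposition 4.3** *There are a layer operator $T(s)$ and a self-adjoint $B(s)\in\Psi$, with symbols smooth in $(s,h)$ and principal symbols $\chi_2w$ and $\chi_2b$, such that*

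$$\big((P-E)T+R_0-R_1B\big)A=O(h^\infty) \tag{4.2}$$

*for every $A\in\Psi$ with microsupport in $\rho<4\varepsilon^2$. They can be chosen real, and rotation invariant if $\Omega$ is a ball.*

*Proof.* We first solve $(P-E)T+R_0A_{\chi_2}-R_1B=O(h^\infty)$. At leading order this is (3.3). If the error is $h^k$ times a layer operator with microsupport in $\rho\le9\varepsilon^2$, the isomorphism (3.2) gives corrections of order $h^k$ to $T$ and $B$ that cancel its principal symbol. Borel summation gives (4.2).

We next show that $B-B^*$ vanishes microlocally in $\rho<4\varepsilon^2$. Put $U=(U_0-U_1B)A$. Fix $Z\ge3$, and let $\vartheta=\vartheta_0(z-Z)$, where $\vartheta_0$ is smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. We have $(P-E)(U+TA)=O(h^\infty)$ for bounded $z$. Since $P$ is self-adjoint,

$$(U+TA)^*[P,\vartheta](U+TA)=O(h^\infty). \tag{4.3}$$

By the first formula of (3.1), $[P,\vartheta]U=\psi_h*[D,\vartheta]U+O(h^\infty)$. The second formula and Green's identity then give

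$$U^*[P,\vartheta]U=p'(s)\,U^*[D,\vartheta]U+O(h^\infty)=p'(s)\,hA^*(B^*-B)A+O(h^\infty).$$

The right side does not depend on $Z$. Each coefficient of the symbol of $U$ solves a differential equation in $z$ with homogeneous solutions $\cos\zeta z$ and $\zeta^{-1}\sin\zeta z$. By induction it is $O((1+z)^Ce^{3\varepsilon z})$. So every symbol coefficient of the three terms of (4.3) that contain $T$ is $O(Z^Ce^{(3\varepsilon-\kappa_0/2)Z})$. Letting $Z\to\infty$ shows that every coefficient of $A^*(B^*-B)A$ vanishes.

We may therefore replace $B$ by $(B+B^*)/2$. Finally, (4.2) is preserved when $T$ and $B$ are averaged over complex conjugation and over the isometries of $\Omega$. □

**Lemma 4.4** *Let $w$ and $c$ be slow, with $\|e^{3\kappa_0z/4}w\|_{L^2(\Omega)}$ polynomially bounded. If $(P-E)w+R_1c=O(h^\infty)$, then $w$ and $c$ are $O(h^\infty)$.*

*Proof.* Let $Z=N\log(1/h)$. Take $\chi=1$ near $[0,\varepsilon^2]$, supported in $\rho<4\varepsilon^2$, and put $\tilde w=1_{z<Z}A_\chi w$ and $\tilde c=A_\chi c$. Let $\|\cdot\|_\kappa$ be the norm of $L^2(Y)\otimes L^2_\kappa$, with $\kappa=\kappa_0/2$.

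In (4.1) we have $J=1+O(hZ)$, and pull-back by $\Phi$ changes $\tilde w$ by at most $C\|h\nabla_y\tilde w\|\le C\varepsilon\|\tilde w\|$. The symbol of $R_1$ differs from its value at $(\rho,s)=(0,0)$ by $O(\varepsilon^2)$. So on $(\tilde w,\tilde c)$ our operator is within $C\varepsilon+o(1)$ of the isomorphism (3.2) at $(0,0)$, tensored with the identity of $L^2(Y)$. Hence

$$\|\tilde w\|_\kappa+\|\tilde c\|\le C\|(P-E)\tilde w+R_1\tilde c\|_\kappa\le Ch^{-C}e^{\kappa Z}\big(O(h^\infty)+e^{-3\kappa_0Z/4}\big).$$

The right side is $O(h^{\kappa_0N/4-C})$, and so is $1_{z\ge Z}w$. Since $N$ is arbitrary, the lemma follows. □

We record some bounds. The principal symbols give

$$\|B\|+\|\partial_sB\|+h^{-1/2}\|T\|\le C\varepsilon^2. \tag{4.4}$$

At $s=0$ we have $R_01=0$. So (4.2) and lemma 4.4 give $B(0)1=O(h^\infty)$. Put $\tilde b(\rho)=\chi_2(\rho)b(\rho,0)$. Then $B_1=B(0)-A_{\tilde b}$ belongs to $h\Psi$, and its leading symbol vanishes on the zero section. Therefore

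$$B(s)=A_{\tilde b}+B_1+B_2,\qquad|\tilde b|\le C\min(\rho,\varepsilon\sqrt\rho),\qquad\|B_1\|_{H^1\to L^2}\le Ch^2,\qquad\|B_2\|\le C\varepsilon^2|s|. \tag{4.5}$$

By self-adjointness and interpolation, $B_1$ is also $O(h^2)$ from $H^{1/2}(Y)$ to $H^{-1/2}(Y)$.

## 5 The Metropolis kernel on the domain $\Omega$

Let $\mathcal H$ be $H^1(\Omega)$ with the norm given by $\|u\|^2_{\mathcal H}=\|u\|^2+\|h\nabla u\|^2$. Problem (2.4) describes the kernel of the form

$$Q_s(u)=\|h\nabla u\|^2-s\|u\|^2-h\langle B(s)\gamma u,\gamma u\rangle.$$

The trace inequality $h\|\gamma u\|^2\le C\|u\|(\|h\nabla u\|+h\|u\|)$ and (4.4) give

$$\|u\|^2_{\mathcal H}\le2Q_s(u)+3\|u\|^2,\qquad -\partial_sQ_s(u)=\|u\|^2+O(\varepsilon^2)\|u\|^2_{\mathcal H}. \tag{5.1}$$

So $\partial_sQ_s$ is negative definite on $\ker Q_s$. By (4.5), $Q_s$ is positive for $s\le-s_*/2$. Hence $\#\{j:s_j<s\}$ is the Morse index of $Q_s$. By (5.1) and Weyl's law it is $O(h^{-d})$.

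For $P$ we use a smoothing estimate, which is essentially lemma 2.2 of ([DLM11]). Take a smooth bump $\phi\ge0$ centred at $0$ and supported where $\varphi$ is bounded below. Put $\tilde w=\phi_h*(1_\Omega w)/\phi_h*1_\Omega$. Both $\tilde w-w$ and $h\nabla\tilde w$ are integrals of $w(x')-w(x)$ against kernels bounded by $C\varphi_h(x-x')$. Hence

$$\|w-\tilde w\|^2+\|h\nabla\tilde w\|^2\le C\langle Pw,w\rangle. \tag{5.2}$$

By the min-max principle, the spectrum of $P$ in a small fixed neighbourhood of $0$ consists of $O(h^{-d})$ eigenvalues.

An *approximate solution* is a family $u\in H^2(\Omega)$, bounded in $\mathcal H$, that satisfies the two equations (2.4) up to $O(h^\infty)$ in $L^2(\Omega)$ and $L^2(Y)$. Put $W_su=u+T(s)\gamma u$.

**Lemma 5.1** *Normalized eigenvectors of $P$ with eigenvalue at most $p(s_*)$ are slow. If $u$ is an approximate solution, then $u$, $\partial_zu$ and the Cauchy data of $u$ are slow.*

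*Proof.* Let $\Lambda=\theta(1-A_\chi)$ and $\Lambda'=\theta'(1-A_{\chi'})$, where $\chi'=1$ near $[0,\varepsilon^2]$, $\chi=1$ near $\operatorname{supp}\chi'$, and $\theta'=1$ near $\operatorname{supp}\theta$. A function $w$ in the range of $\Lambda$ has tangential spectrum in $\rho\ge\varepsilon^2$.

Projecting $\tilde w$ on these frequencies in (5.2) gives $\varepsilon^2\|w\|^2\le C\langle Pw,w\rangle$. Since $s_*\ll\varepsilon^2$, the operator $P-E$ is coercive on such $w$. For an eigenvector $e$, lemma 4.1 gives

$$\|\Lambda e\|\le C\|[P,\Lambda]e\|\le Ch\|\Lambda'e\|+O(h^\infty).$$

Iterating with nested cutoffs proves the first claim.

For the second, $\varepsilon\|w\|\le C\|h\nabla w\|$ on the range of $\Lambda$. The trace inequality and (4.4) then give $Q_s(w)\ge\frac12\|h\nabla w\|^2$. Commuting $\Lambda$ with the tangential coefficients and with $B$ gives

$$Q_s(\Lambda u)=Q_s(u,\Lambda^*\Lambda u)+O(h)\|\Lambda'u\|^2_{\mathcal H}+O(h^\infty).$$

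The first term on the right is $O(h^\infty)$. Iteration gives $\Lambda u=O(h^\infty)$ in $\mathcal H$. So $u$, $\partial_zu$ and $u_0=\gamma u$ are slow, and so is $u_1=-Bu_0+O(h^\infty)$. □

**Proposition 5.2** *(i) If $u$ is an approximate solution, then $(P-E)W_su=O(h^\infty)$.*

*(ii) If $Pe=Ee$, $\|e\|=1$ and $0\le s\le s_*$, then $e=W_su+O(h^\infty)$ for an approximate solution $u$.*

*Proof.* Part (i) follows from lemmas 5.1 and 4.2 and from (4.2).

For (ii), extend $e$ by zero and apply lemma 3.1. The function $g=(P_0-E)e$ is supported in $|z|\le1$. Both $g$ and $v=\psi_h*e/p'(s)$ are slow, by lemmas 5.1 and 4.1.

Solve the truncated equation with source $A_{\chi_2}g/p'(s)$, starting from zero data at $z=1$. Extend the solution $\tilde v$ by zero to $z>1$, and put $u=v-\tilde v$ on $\Omega$. Then $u$ is slow and bounded in $H^2_h$, and $Du=O(h^\infty)$. Interpolation in $z$ shows that $\partial_zu$, $u_0$ and $u_1$ are slow. By lemma 3.1, $e^{\kappa_0z}(e-u)$ is bounded in $L^2$.

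Since $(P-E)e=0$, lemma 4.2 and (4.2) give

$$(P-E)(e-u-Tu_0)+R_1(u_1+Bu_0)=O(h^\infty).$$

By lemma 4.4, both $e-u-Tu_0$ and $u_1+Bu_0$ are $O(h^\infty)$. As $u_1=-h\partial_nu$, this is the assertion. □

*Proof of theorem 2.1.* Part (ii) has just been proved. For (i) we must match multiplicities.

Define $\sigma_j$ by $p(\sigma_j)=1-\lambda_j$, and fix $N>3d$. Consider the union of the open $h^N$-neighbourhoods of all the $s_j$ and $\sigma_j$ in $[-s_*,s_*]$. Its components have length at most $\ell=Ch^{N-d}$. Let $I=(a,a')$ be a component contained in $[-s_*,s_*]$. Suppose that it contains $\nu$ of the $\sigma_j$ and $\nu'$ of the $s_j$. It suffices to show that $\nu=\nu'$, since $N$ is arbitrary. Put $G=-\partial_sQ_s|_{s=a}$.

*First, $\nu\ge\nu'$.* Choose solutions $u_j$ for the $s_j\in I$, orthonormal for $G$ within each kernel. If $s_i\ne s_j$, then $(Q_{s_i}-Q_{s_j})(u_i,u_j)=0$, and so $G(u_i,u_j)=O(\ell)$.

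Let $u=\sum c_ju_j$ with $\sum|c_j|^2=1$. Then $G(u)=1+o(1)$ and $Q_a(u)=o(1)$. By (5.1) and (4.4),

$$\Big\|\sum c_jW_{s_j}u_j\Big\|\ge\|u\|-C\varepsilon^2\|u\|_{\mathcal H}-o(1)\ge\tfrac12.$$

By proposition 5.2, each $W_{s_j}u_j$ lies within $O(h^\infty)$ of the spectral subspace of $P$ for $p(I)$. That subspace therefore has dimension at least $\nu'$.

*Second, $\nu'\ge\nu$.* Take orthonormal eigenvectors $e_j=W_{\sigma_j}u_j+O(h^\infty)$ for the $\sigma_j\in I$. Since $e_j=W_au_j+O(\ell)$, we have $\|\sum c_ju_j\|_{\mathcal H}\ge c$ whenever $\sum|c_j|^2=1$.

Give $\mathcal H$ the equivalent scalar product $Q_a+G$, and let the compact self-adjoint operator $M$ represent $G$. For $s\in\bar I$, the form $Q_s$ is represented by

$$1-M/f(s)+O(\ell^2),\qquad f(s)=(1+s-a)^{-1}.$$

Comparing the Morse indices at $a$ and $a'$, we see that the spectral subspace of $M$ for $(f(a')+C\ell^2,\ f(a)-C\ell^2)$ has dimension at most $\nu'$.

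On the other hand, $(M-f(\sigma_j))u_j=O(\ell^2)$, and $\sigma_j$ is at distance at least $h^N$ from the ends of $I$. So each $u_j$ lies within $O(\ell^2h^{-N})=o(h^d)$ of this subspace. Hence $\nu\le\nu'$. □

## 6 The comparison with the Neumann spectrum

**1. Boundary traces.** We use Tataru's theorem ([Tat98]; see also [BHT18]) in the following form. If $v$ is a combination of the $v_i$ with $l\le k_i<l+1$, then

$$\|\gamma v\|_{L^2(Y)}\le C(1+l)^{1/3}\|v\|.$$

Interpolation with the elementary bounds in Sobolev spaces of high order gives, for $r\ge0$ and any $\delta'>0$,

$$\|\gamma v\|_{H^r(Y)}\le C(1+l)^{r+1/3+\delta'}\|v\|. \tag{6.1}$$

**2. A proof of theorem 2.2 (i).** The case $j=0$ is trivial. Let $s=h^2k^2$ with $k_1/2\le k\le2h^{-3/5+\delta}$. For $u=\sum u_iv_i$, write

$$h^{-2}Q_s(u)=\sum(k_i^2-k^2)|u_i|^2-q(u,u),\qquad q(u,v)=h^{-1}\langle B(s)\gamma u,\gamma v\rangle.$$

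Put $X(u)^2=\sum|k_i^2-k^2||u_i|^2$ and $[u]^2=X(u)^2+k\|u\|^2$. Split $u=u^L+u^H$ at the Neumann frequency $2k$.

On the window $l\le k_i<l+1$, the weight in $[u]^2$ is at least $ck(1+|l-k|)$. Summing (6.1) over the windows by Cauchy–Schwarz gives, with a new arbitrarily small $\delta'$,

$$\|\gamma u^L\|_{H^r}\le Ck^{r-1/6+\delta'}[u].$$

The ordinary trace inequalities give

$$\|\gamma u^H\|_{H^{1/2}}+k^{1/2}\|\gamma u^H\|\le CX(u).$$

We now use (4.5). For two low parts we pair $H^1$ with $H^1$. For a low and a high part we pair $H^{3/2}$ with $H^{1/2}$. For two high parts we use $|\tilde b|\le C\varepsilon\sqrt\rho$. This gives

$$|q(u^L,v^L)|\le Chk^{5/3+2\delta'}[u][v],\qquad|q(u^L,v^H)|\le Chk^{4/3+\delta'}[u][v],$$

$$|q(u^H,v^H)|\le(C\varepsilon+o(1))X(u)X(v).$$

For small $\delta'$ we have $hk^{5/3+2\delta'}=o(h^\delta)$. Hence, whenever $|v_i'|=|u_i|$ for the coefficients $v'_i$ of $v$,

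$$|q(u,v)|\le\tfrac12X(u)^2+h^\delta k\|u\|^2. \tag{6.2}$$

With $v=u$, this places $h^{-2}Q_s$ between two diagonal forms. Their Morse indices give

$$\#\{i:k_i<k-2h^\delta\}\le\#\{j:s_j<h^2k^2\}\le\#\{i:k_i\le k+2h^\delta\}.$$

So $\sqrt{s_j}/h=k_j+O(h^\delta)$, and theorem 2.1 gives the eigenvalue estimate.

Now let $e=W_su+O(h^\infty)$ be an eigenvector. Test $Q_s(u,v)=O(h^\infty)$ with $v=\sum\operatorname{sign}(k_i-k)u_iv_i$. Then (6.2) gives $X(u)^2\le Ch^\delta k$, and hence

$$\sum|k_i-k||u_i|^2\le Ch^\delta.$$

It also gives $\|\nabla u\|\le Ck$, so $\|T\gamma u\|\le C\sqrt{hk}\le Ch^{1/5}$. Chebyshev's inequality finishes the proof. □

**3. A proof of theorem 2.2 (ii).** We work in the sector of spherical harmonics of degree $l=\lfloor h^{-3/5-\delta}\rfloor$. There $B(s)$ is a scalar. By (2.3) and (4.5), it lies between $ch^2l^2$ and $Ch^2l^2$ for $0\le s\le2h^2l^2$.

Let $v$ be a normalized Neumann eigenfunction of lowest frequency $\bar k$ in the sector. A trial function supported in a shell of width $l^{-2/3}$ gives $0<\bar k^2-l(l+d-2)\le Cl^{4/3}$. Rellich's identity reads

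$$\big(\bar k^2-l(l+d-2)\big)\|\gamma v\|^2=2\bar k^2,$$

so $\|\gamma v\|^2\ge cl^{2/3}$. Thus

$$h^{-2}Q_{h^2k^2}(v)\le\bar k^2-k^2-chl^{8/3},$$

which is negative at $k=\bar k-c'hl^{5/3}$ for small $c'$.

In the sector, $\|\nabla u\|\ge l\|u\|$, and the boundary term of $Q_s$ is at most $Chl\|h\nabla u\|^2$. So $Q_{h^2k^2}$ is positive there for $k^2\le(1-C'hl)l^2$. By continuity, (2.4) has a solution in the sector with $k\sim l$ and $k\le\bar k-c'hl^{5/3}$.

By proposition 5.2, $P$ has an eigenvector in the sector with eigenvalue $p(h^2k^2)+O(h^\infty)$. It is orthogonal to every $v_i$ with $k_i<\bar k$. □

**4. A proof of theorem 2.3.** Expand the symbol of $B$ at $\eta=0$, $s=0$. For smooth $g$ and bounded $\mu$ this gives

$$B(h^2\mu)g\sim\sum_rh^rD_r(\mu)g,$$

where the $D_r$ are differential operators, polynomial in $\mu$. By (2.3), $D_0=0$, $D_1$ is a multiplication, and $D_2+\beta\Delta_Y$ has order at most one. These three operators do not depend on $\mu$. They are real and symmetric, and they annihilate constants because $B(0)1=O(h^\infty)$. Hence $D_1=0$ and $D_2=-\beta\Delta_Y$. This is (1.1).

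Let $\mu_j(s)$ be the eigenvalues of the form $\|\nabla u\|^2-q(u,u)$. For $s=O(h^2)$, these forms, plus a multiple of $\|u\|^2$, are uniformly equivalent to the $H^1$ norm squared, by (4.5). So for fixed $j$,

$$|\mu_j(s)-\mu_j(\tilde s)|\le Ch^{-1}|s-\tilde s|,\qquad\mu_j(s_j)=s_j/h^2\to k_j^2. \tag{6.3}$$

Suppose that $k_j^2$ is simple. We solve (2.4) in formal series $u=v_j+hu^{(1)}+\dots$ and $\mu=s/h^2=k_j^2+h\mu^{(1)}+\dots$. Each order is an inhomogeneous Neumann problem, and its solvability condition fixes the next coefficient of $\mu$. The truncated series are quasimodes, so $\mu_j(h^2\mu)=\mu+O(h^N)$ for any prescribed $N$. By (6.3), $s_j/h^2=\mu+O(h^N)$. This gives the complete expansion.

At first order, starting from an eigenfunction $v$, the problem is

$$(-\Delta-k_j^2)u^{(1)}=\mu^{(1)}v,\qquad\partial_nu^{(1)}=-\beta\Delta_Yv.$$

Its solvability condition gives $\mu^{(1)}=-\beta\int_Y|\nabla v|^2$. For a multiple eigenvalue, the problem is solvable for each $v$ in an orthonormal basis of the eigenspace that diagonalizes $\int_Y|\nabla v|^2$. This gives almost orthonormal quasimodes with error $O(h^2)$. By (6.3), they account for all the $\mu_i$ near $k_j^2$. Formula (2.5) follows.

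If $\nabla v$ vanished on $Y$, some $\partial_iv$ would be a Dirichlet eigenfunction with eigenvalue $k_1^2$. But for $d\ge2$ the first Dirichlet eigenvalue is strictly larger than $k_1^2$ ([Fil05]). □

## 7 The surface waves

Choose $0<\varsigma<s'/4$ such that $\rho(s)-s\ge5\varsigma$ on $[s'/2,s_*]$. Cover $[s',s'']$ by the interiors of finitely many intervals $I=[a-\varsigma,a]\subset[s'/2,s_*]$. For such an interval put

$$\Gamma=\theta(t)A_\chi,\qquad\chi=0\ \text{ for }\rho\le a+2\varsigma,\qquad\chi=1\ \text{ for }\rho\ge a+3\varsigma,$$

with $\theta$ supported in a sufficiently thin collar. Note that $\rho(s)\ge a+4\varsigma$ for $s\in I$.

In the elliptic region $\rho>a+\varsigma/2$, the equation $Du=0$ has the usual microlocal Poisson operator $S$. It is a layer operator whose symbol coefficients are polynomials in $z$ times $e^{-z\sqrt{\rho-s}}$. Microlocally, $DS=O(h^\infty)$, $\gamma S=1$, and $\mathcal N=h\partial_nS$ belongs to $\Psi$ with principal symbol $\sqrt{\rho-s}$.

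Passing to subsequences, we may assume that $s$ converges. We write $\Sigma$ for the limit of the spheres $\{|\eta|^2=\rho(s)\}$.

**Lemma 7.1** *Every approximate solution $u$ with $s\in I$ is a sum $u^S+u^I$ of approximate solutions with the following properties.*

*(i) $u^S=Sg$, where $\sqrt h\|g\|$ is bounded and $g$ is microlocally $O(h^\infty)$ off $\Sigma$.*

*(ii) $\Gamma u^I$, $(1-\Gamma)u^S$ and $\langle u^S,u^I\rangle$ are $O(h^\infty)$, and $\gamma u^I$ is microlocally $O(h^\infty)$ in $\rho>a+\varsigma$.*

*(iii) $\sqrt h\|\gamma u^I\|\to0$, and $\int_{z<M}|u^I|^2\to0$ for every fixed $M$.*

*Proof.* Let $\chi'$ equal $1$ on $[a+\varsigma,2\varepsilon^2]$, with support in $(a+\varsigma/2,4\varepsilon^2)$. Put $w=u-SA_{\chi'}\gamma u$. Then $Dw=O(h^\infty)$. Since $\gamma u$ is slow, $\gamma w$ is microlocally $O(h^\infty)$ in $\rho>a+\varsigma$.

In a thin collar, $\|h\nabla\cdot\|^2-s\|\cdot\|^2$ is coercive on functions with tangential spectrum in $\rho>a+\varsigma$. We repeat the iteration of lemma 5.1 for this form. The boundary terms are now $O(h^\infty)$. We find that $w$ is $O(h^\infty)$ in $\mathcal H$ at these frequencies. By the equation, the same holds microlocally for $\partial_z^2w$, and hence for $h\partial_nw$.

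It follows that $(\mathcal N-B)\gamma u=O(h^\infty)$ microlocally in $a+\varsigma<\rho<2\varepsilon^2$. The symbol $\sqrt{\rho-s}-b(\rho,s)$ vanishes only at $\rho=\rho(s)$. So in $\rho>a+\varsigma$, the trace $\gamma u$ is microlocally $O(h^\infty)$ off $\Sigma$.

Set $g=A_\chi A_{\chi'}\gamma u$. The cutoffs equal $1$ near $\Sigma$, so $(\mathcal N-B)g=O(h^\infty)$. Therefore $u^S=Sg$ and $u^I=u-u^S$ are approximate solutions. Also $\Gamma u$, $\Gamma u^S$ and $\Gamma^*u^S$ all equal $u^S+O(h^\infty)$. This proves (i) and (ii).

Let $\omega$ be a semiclassical measure of $\sqrt h\,\gamma u^I$ on $T^*Y$. By lemma 4.2, for every $M$,

$$\int\!\int_0^M\Big|\cos\zeta z-b\,\frac{\sin\zeta z}\zeta\Big|^2dz\,d\omega=\lim\int_{z<M}|u^I|^2\le C.$$

Let $M\to\infty$. Then $\omega$ is carried by the set where this function of $z$ is square integrable, which is $\Sigma$. By (ii), $\omega$ vanishes near $\Sigma$. So $\omega=0$, and (iii) follows because $\gamma u^I$ is slow. □

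Suppose that $\|u\|=1$, and put $x=\|u^S\|$. On $\Sigma$ the symbol of $S$ is $e^{-bz}$, and $\int_0^\infty e^{-2bz}dz=1/(2b)$. So for $F\in\Psi$ with principal symbol $f(\rho)$, the lemma gives

$$h\langle F\gamma u,\gamma u\rangle=2b\,x^2f(\rho(s))+o(1),\qquad\|\Gamma u\|^2=x^2+o(1),\qquad\|(1-\Gamma)u\|^2=1-x^2+o(1). \tag{7.1}$$

Here and below, $b$ and its derivatives are evaluated at $(\rho(s),s)$.

**Lemma 7.2** *For every $m$ there is a set $\mathcal E$ with $|\mathcal E\cap(0,h)|=O(h^m)$ such that, as $h\to0$ outside $\mathcal E$, every approximate solution with $s\in[s',s'']$ satisfies $\min(\|u^S\|,\|u^I\|)=O(h^\infty)$.*

*Proof.* We may assume that $s$ stays in a compact subset of the interior of one interval $I$. By (2.3),

$$c(s):=2b\,(2\rho\,\partial_\rho b+2s\,\partial_sb-b)=2\beta^2s^2+O(s^3).$$

So $0<c_-\le c(s)\le c_+$ on $I$. On an interval $h_1\le h\le h_1+h_1^N$, put $\tau=\log(h/h_1)$ and

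$$Q^+_s(u)=Q_s(u)+c_+\tau\|\Gamma u\|^2,\qquad Q^-_s(u)=Q_s(u)-c_+\tau\|(1-\Gamma)u\|^2.$$

The values $s_j^\pm(h)$ at which these forms have a kernel are $O(h^{-d})$ in number. They are Lipschitz functions of $h$, with $h\,ds_j^\pm/dh$ bounded.

A normalized element $u$ of such a kernel solves (2.4) up to $O(h^{N-1})$. For any given tolerance, (7.1) holds for these $u$, with $x=\|\Gamma u\|$, once $N$ is large and $h$ is small. Otherwise a diagonal sequence of counterexamples would be an approximate solution violating (7.1).

At almost every $h$, first order perturbation theory gives $ds/dh=-\partial_hQ^\pm_s(u)/\partial_sQ^\pm_s(u)$ for some such $u$. The principal symbol of $h\partial_hB$ is $2\rho\,\partial_\rho b$ near $\Sigma$. Using $Q_s(u)=o(1)$ and (7.1), we get, up to the tolerance,

$$h\partial_hQ_s(u)=2s+2bx^2(b-2\rho\,\partial_\rho b),\qquad-\partial_sQ_s(u)=1+2bx^2\partial_sb\in[\tfrac12,2].$$

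Consequently, again up to the tolerance,

$$(1+2bx^2\partial_sb)\Big(h\frac{ds}{dh}-2s\Big)=\begin{cases}-c(s)x^2+c_+x^2\ \ge0&\text{for }Q^+,\\-c(s)x^2-c_+(1-x^2)\ \le-c_-&\text{for }Q^-.\end{cases}$$

Fix a small tolerance, and then $N$. For any two curves that stay in $I$,

$$\frac d{dh}\,\frac{s_i^+-s_j^-}{h^2}\ge\frac{c_-}{4h^3}.$$

So the set where $|s_i^+-s_j^-|\le h^{N'}$ has measure $O(h^{N'+1})$. There are $O(h^{-2d})$ pairs, and $O(h^{1-N})$ short intervals cover $[h,2h]$. Let $\mathcal E$ be the union of all these sets. For large $N'$ it has the required measure.

Suppose now that $\|u^S\|$ and $\|u^I\|$ both exceed a fixed power of $h$ along a sequence. After normalization they remain approximate solutions, by (5.1). By lemma 7.1 (ii), $u^I$ is in the kernel of $Q_s^+$ and $u^S$ is in the kernel of $Q_s^-$, up to $O(h^\infty)$. By the spectral theorem and (5.1), $s$ is then within $O(h^\infty)$ of some $s_i^+$ and of some $s_j^-$. These curves stay in $I$ over the short interval. Hence $h\in\mathcal E$ eventually. □

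*Proof of theorem 2.4.* Write $e=W_su+O(h^\infty)$, and let $h\notin\mathcal E$.

If $u^S=O(h^\infty)$, then lemma 7.1 (iii) gives (a), and lemma 7.1 (ii) gives $\Gamma e=O(h^\infty)$. If $u^I=O(h^\infty)$, then $e=(S+T)g+O(h^\infty)$. Since $S+T$ is a layer operator, $e$ decays exponentially in $z$. On $\Sigma$ the principal symbol of $S+T$ is a multiple of $F_s$. This gives (b), after rescaling $g$.

We next count the surface waves. Let $g_i$ be orthonormal eigenfunctions of $-h^2\Delta_Y$ with eigenvalues $\rho(t_i)$, where $t_i$ is near $[s',s'']$. Put

$$f_i=h^{-1/2}\theta(t)F_{t_i}(z)g_i(y).$$

Their Gram matrix is $1+o(1)$ in norm. By lemma 4.1 and (3.5), $(P-p(t_i))f_i=o(1)$.

By (b), each surface wave of the window lies within $o(1)$ of the span of the $f_i$ with $t_i$ in any slightly larger window. So the number of surface waves is at most $1+o(1)$ times the number of these $i$.

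Conversely, let $t_i$ lie in a slightly smaller window. Then $f_i$ is within $o(1)$ of the span of the eigenvectors with $s$ near $t_i$. Since $\Gamma^*f_i=f_i+O(h^\infty)$, it is orthogonal, up to $O(h^\infty)$, to each interior wave among them. So $f_i$ lies within $o(1)$ of the span of the surface waves. This gives the matching lower bound. Weyl's law on $Y$ now gives (2.6).

Finally, let $e$ be a surface wave and let $\mu$ be non-real. Put $G=(\rho(s)-\partial_z^2-\mu)^{-1}F_s$, with the Neumann condition at $z=0$. The function $h^{-1/2}\theta(t)G(z)g(y)$ satisfies the Neumann condition on $Y$, and $-h^2\Delta-\mu$ maps it to $e+o(1)$.

So the spectral measure of $e$ for the Neumann operator $-h^2\Delta$ converges weakly to the spectral measure of $F_s$ for $\rho(s)-\partial_z^2$ on the half line. The limit is a probability measure without atoms. Hence the mass of any interval of length $o(1)$ in the variable $hk_i$ tends to $0$. □
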